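\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qed}{\hfill$\Box$}

\title{\bf The Exponent $3/4$ in General Loss Bounds\\
for Universal Denoising of Binary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary string of length $n$ is drawn from one of $N$ arbitrary
distributions and observed through a known memoryless binary channel
that is neither noiseless nor useless. After seeing the whole record,
a system makes one decision about each clean bit and receives a loss
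in $[0,1]$, which may depend on the record. In sequence prediction,
not knowing the distribution costs $O(\sqrt{n\ln N})$. We show that
here, for $2\le N\le e^{\sqrt n}$, the worst-case cost is
$n^{3/4}\sqrt{\ln N}$ up to logarithmic factors on every such channel,
and that the Bayes mixture attains it. If the noise is one-sided
(a Z-channel), this order is exact up to constants, already for the
number of errors. For the other channels, including the binary
symmetric one, the lower bound uses a betting game whose odds depend
on the record. The same bounds govern competition with $N$ arbitrary
denoisers on individual strings. In particular, matching the error
rate of the better of two denoisers on a Z-channel costs
$\Theta(n^{-1/4})$ in the worst case.
\end{abstract}

\section{Introduction}\label{secInt}

\subsection{Induction with Hindsight}
Many inferences concern events that have already happened. Which
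pixels of a damaged picture were black? Which entries of an old
weather record are wrong? To judge one entry, we may use everything
before it and everything after it. If the distribution $\mu$ of the
clean data and the law of the noise are known, Bayes' rule gives the
best decision. Usually $\mu$ is unknown, and we ask what this costs.

\subsection{Universal Denoising}
For prediction the cost is well understood. Following Solomonoff
\cite{Sol78}, one replaces $\mu$ by a mixture $\xi$ in which $\mu$ has
weight $e^{-d_\mu}$. Hutter \cite{Hut01} bounded the resulting excess
loss by $O(\sqrt{nd_\mu})$ for all bounded losses, even those depending
on the data seen so far; see also \cite{MF98}. No independence,
stationarity or mixing is assumed.

That argument rests on the chain rule for relative entropy, which
fails when every symbol is conditioned on all the others. Universal
denoising has therefore mostly been studied for stationary sources or
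against sliding-window rules \cite{DUDE}. Ordentlich \cite{Ord20}
asked whether one can match the better of two \emph{arbitrary}
denoisers, and obtained excess loss $o(n)$ on the binary symmetric
channel. This work determines the growth exponent of the excess loss
in the generality of \cite{Hut01}, with arbitrary sources and
data-dependent bounded losses. It is $3/4$.

\subsection{Contents}
The upper bound has a short proof. The main results are the two lower
bounds, which hold for all decision schemes. Earlier work and borrowed
ideas are discussed in Subsection \ref{secRel}.

{\bf Section \ref{secSetup}} introduces the channel and the mixture.
Theorem \ref{thConv} replaces the chain rule.

{\bf Section \ref{secLoss}} bounds the excess loss of the mixture by
$O(n^{3/4}\sqrt{d_\mu+1})$ in Theorem \ref{thLoss}. Theorem \ref{thZ}
gives a lower bound of the same order for the number of errors under
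one-sided noise.

{\bf Section \ref{secGames}} treats noise that can flip both symbols.
Theorem \ref{thGame} gives a lower bound that matches up to logarithms,
for a game with data-dependent odds.

{\bf Section \ref{secOut}} transfers the bounds to individual strings
and states what remains open.

\section{Setup and Convergence}\label{secSetup}

\subsection{Strings, Sources and Noise}
A \emph{source} is any probability distribution on strings
$x=x_1\dots x_n\in\{0,1\}^n$. The \emph{record} $z$ is produced as
follows. Independently for each $t$, with probability $\alpha\in(0,1)$
the bit $x_t$ is replaced by a fresh bit, which equals 1 with
probability $\kappa\in[0,1]$. Otherwise $z_t=x_t$. Up to renaming the
outputs, every memoryless channel with binary input and output has
this form, unless it is noiseless or its output is independent of its
input. The cases $\kappa\in\{0,1\}$ are the Z-channels, and
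$\kappa=\frac12$ is the binary symmetric channel.

A source $\rho$ and the channel determine a joint law, also written
$\rho$, with expectation $\E_\rho$. The record without its $t$-th bit
is $z_{\ne t}$. The letters $c,C,n_0$ denote positive constants that
depend only on the channel and may change from line to line.

\subsection{The Mixture and its Two-Sided Relative Entropy}
Let $M$ be a countable class of sources containing the true source
$\mu$. For positive weights summing to one, put
\[
 \xi:=\sum_{\nu\in M}w_\nu\,\nu,\qquad d_\mu:=\ln\frac1{w_\mu}.
\]
We compare $\mu$ and $\xi$ at each position, given the rest of the
record:
\[
 h_t:=\sum_{v\in\{0,1\}}\mu(z_t=v|z_{\ne t})
 \ln\frac{\mu(z_t=v|z_{\ne t})}{\xi(z_t=v|z_{\ne t})},
 \qquad D_n:=\sum_{t=1}^n\E_\mu h_t .
\]

\begin{theorem}[Convergence]\label{thConv}
Let $x$ be drawn from $\mu\in M$ and observed through the channel
above. If $n\ge1/\alpha$, then
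\[
 D_n\le 2(d_\mu+1)\sqrt{n/\alpha}.
\]
\end{theorem}

Noise is essential here. Without it, the equal mixture of the uniform
distributions on strings of even and of odd parity has $D_n=n\ln2$.

\paragraph{Proof.}
Let $f(z):=\ln(\mu(z)/\xi(z))\le d_\mu$, let $e_t$ indicate that bit
$t$ was replaced, and put $S:=\sum_t(1-e_t/\alpha)$. Write
$\kappa_1=\kappa$ and $\kappa_0=1-\kappa$. For any source $\rho$ and
function $F$,
\[
 \E_\rho\big[(1-e_t/\alpha)F(z)\,\big|\,z_{\ne t}\big]
 =\sum_v\big(\rho(z_t=v|z_{\ne t})-\kappa_v\big)F(z_{\ne t},v).
\]
Let $p$ and $q$ be the laws of $z_t$ given $z_{\ne t}$ under $\mu$ and
$\xi$. Apply this identity to $(\mu,f)$ and to $(\xi,e^f)$, using
$e^{f}=\frac{\mu(z_{\ne t})}{\xi(z_{\ne t})}\frac{p_{z_t}}{q_{z_t}}$.
Omitting terms with $\kappa_v=0$, we get
\[
 \E_\mu[(1-\tfrac{e_t}\alpha)f]
 =\E_\mu\Big[h_t-\sum_v\kappa_v\ln\frac{p_v}{q_v}\Big],\qquad
 \E_\xi[(1-\tfrac{e_t}\alpha)e^f]
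 =\E_\mu\Big[1-\sum_v\kappa_v\frac{p_v}{q_v}\Big].
\]
Since $s-1-\ln s\ge0$, subtracting and summing over $t$ gives
\begin{equation}\label{eqD}
 D_n\le\E_\mu[Sf]-\E_\xi[Se^f].
\end{equation}

The variable $S$ has mean zero and variance at most $n/\alpha$.
The positive part of $f$ lies in $[0,d_\mu]$. Its negative part has
second moment $\E_\xi[e^ff^2;f<0]\le4/e^2$ under $\mu$. Hence $f$ has
standard deviation at most $d_\mu/2+2/e$, and
$\E_\mu[Sf]\le(d_\mu+1)\sqrt{n/\alpha}$.

The probability law $e^f\xi$ has relative entropy $\E_\mu f\le d_\mu$
with respect to $\xi$. Also $-\alpha S$ is a centered binomial
variable, so $\ln\E_\xi e^{-s\alpha S}\le\alpha ns^2$ for $0<s\le1$.
The variational inequality for relative entropy gives
$-s\alpha\E_\xi[Se^f]\le d_\mu+\alpha ns^2$. With
$s=(\alpha n)^{-1/2}$ we obtain
$-\E_\xi[Se^f]\le(d_\mu+1)\sqrt{n/\alpha}$. Insert both bounds into
(\ref{eqD}). \qed

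\section{Loss Bounds}\label{secLoss}

\subsection{General Loss}
A \emph{scheme} $\Lambda$ sees $z$ and chooses actions $y_1,\dots,y_n$
from a finite set, possibly at random. At position $t$ it loses
$l^t_{x_ty_t}(z)\in[0,1]$, where the loss function $l$ is known.
Its total expected loss is
$L^\mu_\Lambda:=\E_\mu\sum_tl^t_{x_ty_t}(z)$. The scheme $\Lambda_\rho$
chooses
\[
 y_t\in\arg\min_y\sum_{x_t}\rho(x_t|z)\,l^t_{x_ty}(z),
\]
and acts arbitrarily if $\rho(z)=0$. The informed scheme $\Lambda_\mu$
minimizes $L^\mu_\Lambda$.

\begin{theorem}[General loss bound]\label{thLoss}
Let $x$ be drawn from $\mu\in M$, and let $n\ge1/\alpha$. For every
loss function with values in $[0,1]$,
\[
 0\le L^\mu_{\Lambda_\xi}-L^\mu_{\Lambda_\mu}
 \le\frac{\sqrt{2nD_n}}{1-\alpha}
 \le\frac{2\,n^{3/4}\sqrt{d_\mu+1}}{(1-\alpha)\,\alpha^{1/4}} .
\]
\end{theorem}

\paragraph{Proof.}
Fix $t$ and $z_{\ne t}$. Let $a$ and $b$ be the conditional laws of
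$x_t$ under $\mu$ and $\xi$. Let $v_\rho(x_t)\in[0,1]$ be the loss of
$\Lambda_\rho$ at position $t$, averaged over $z_t$ given $x_t$.
By the definition of $\Lambda_\xi$ we have $b\cdot(v_\xi-v_\mu)\le0$.
Since $p-q=(1-\alpha)(a-b)$, Pinsker's inequality gives
\[
 a\cdot(v_\xi-v_\mu)\le\|a-b\|_1\le\frac{\sqrt{2h_t}}{1-\alpha}.
\]
Sum over $t$, take expectations, and apply Cauchy--Schwarz and
Theorem \ref{thConv}. \qed

\medskip
To ask whether any scheme can do better, define the minimax excess loss
\[
 \cE_n(N,l):=\sup_{|M|\le N}\ \inf_\Lambda\ \max_{\mu\in M}
 \big(L^\mu_\Lambda-L^\mu_{\Lambda_\mu}\big).
\]
The scheme may depend on $M$ and $l$. Uniform weights in Theorem
\ref{thLoss} give
\begin{equation}\label{eqUp}
 \cE_n(N,l)\le C\,n^{3/4}\sqrt{\ln N}\qquad(N\ge2).
\end{equation}

\subsection{Error Loss}
The \emph{error loss} $l_{\rm err}$ has actions $y\in\{0,1\}$. It is 1
if $y\ne x_t$ and 0 otherwise.

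\begin{theorem}[Exact order for one-sided noise]\label{thZ}
Let $\kappa\in\{0,1\}$, $n\ge n_0$ and $2\le N\le e^{\sqrt n}$. Then
\[
 c\,n^{3/4}\sqrt{\ln N}\ \le\ \cE_n(N,l_{\rm err})\ \le\
 C\,n^{3/4}\sqrt{\ln N}.
\]
\end{theorem}

Thus one bit of knowledge about the source can save order $n^{3/4}$
errors. In the construction, the record leaves about $\sqrt n$ two-way
ambiguities, each affecting about $\sqrt n$ positions. The source tilts
each ambiguity by about $n^{-1/4}$. This is too little for the direction
of the tilt to be learned reliably, but the informed scheme profits
from it at a constant fraction of all positions.

\subsection{Proof of Theorem \ref{thZ}}
Only the lower bound remains. By symmetry let $\kappa=1$. Identify a
string with the set of positions of its ones. The channel is then
\begin{equation}\label{eqZ}
 \PP(z|x)=\alpha^{|z|-|x|}(1-\alpha)^{n-|z|}\,\mathbf 1\{x\subseteq z\}.
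\end{equation}
Put
\[
 s:=\lfloor\sqrt n\rfloor,\quad d:=\min\{\lfloor\log_2N\rfloor,s\},\quad
 r:=\lfloor s/d\rfloor,\quad k:=rd,\quad \delta:=\frac1{4\sqrt r}.
\]
Then $s/2\le k\le s$ and $d\ge c\ln N$.

\paragraph{The record.}
We draw the record first, with probability proportional to
$\alpha^{|z|}(1-\alpha)^{n-|z|}|z|^{ks}$. The probabilities $Q_m$ of
$|z|=m$ satisfy, for $1\le m<n$,
\[
 \frac{Q_{m+1}}{Q_m}=\frac\alpha{1-\alpha}\cdot\frac{n-m}{m+1}
 \Big(1+\frac1m\Big)^{ks}.
\]
The last factor lies in $[1,e^{n/m}]$, so a mode $m_*$ lies in
$[\alpha n-1,(1-c)n]$. The logarithm of the ratio decreases by at least
$1/n$ at each step. Hence
$Q_{m_*\pm(i+j)}\le e^{-j(j-1)/(2n)}Q_{m_*\pm i}$ for $i,j\ge0$.
Summing over $i$ gives
$\PP(\,||z|-m_*|\ge j)\le2e^{-j(j-1)/(2n)}$.

Call $z$ \emph{typical} if $||z|-m_*|\le2\sqrt n$. For large $n$ this
has probability at least $\frac12$. Put $B:=\lceil(n/m_*)^s\rceil$.
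For typical $z$, with $m=|z|$ and $\theta:=(m/n)^s$,
\begin{equation}\label{eqTyp}
 m\ge\alpha n/2,\qquad \theta\le\tfrac12,\qquad c\le B\theta\le C .
\end{equation}

\paragraph{The sources.}
Divide $\{1,\dots,k\}$ into $d$ groups of size $r$, and let $g(j)$ be
the group of $j$. Independently of $z$, draw $W$ uniformly from
$\{\pm1\}^d$ and then independent indices
$i_1,\dots,i_k\in\{\pm1,\dots,\pm B\}$ with
\[
 \PP(i_j=i\,|\,W)=\frac{1+\delta\,W_{g(j)}\sgn i}{2B}.
\]
Next draw a table $\cT=(T_{j,i})$ with $k$ rows, each containing $2B$
tuples. The selected tuple $T_{j,i_j}$ is uniform on $z^s$. All other
tuples are uniform on $\{1,\dots,n\}^s$. These draws are independent.
Let $x$ be the set of positions occurring in the $k$ selected tuples.

The selected tuples contribute a factor $|z|^{-ks}$ to the joint
probability, which cancels $|z|^{ks}$. As a function of $z$, the joint
probability is therefore proportional to
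$\alpha^{|z|}(1-\alpha)^{n-|z|}\mathbf 1\{x\subseteq z\}$. So, given
$\cT$, $W$ and the indices, the record has exactly the law (\ref{eqZ}).

For each table, the laws of $x$ given $(\cT,W)$ form a class of at most
$2^d\le N$ sources. It suffices to bound from below the excess loss of
any scheme that knows $\cT$, averaged over $\cT$ and $W$.

\paragraph{Ambiguous positions.}
Call a tuple a \emph{candidate} if all its entries lie in $z$. Given
$(\cT,z,W)$, the indices are independent, and $i_j$ is distributed on
the candidates of row $j$ in proportion to $1+\delta W_{g(j)}\sgn i$.
Let $A_{t,j}$ be the event that
\begin{itemize}
\item row $j$ has exactly two candidates, their indices have opposite
signs, and exactly one of them contains $t$;
\item no candidate in another row contains $t$.
\end{itemize}
These events are determined by $(\cT,z)$, and for fixed $t$ they are
disjoint. On $A_{t,j}$ let $\varepsilon$ be the sign of the index of the
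candidate containing $t$. Then
\[
 \PP(x_t=1\,|\,\cT,z,W)=\tfrac12(1+\delta\varepsilon W_{g(j)}).
\]
Choosing $y_t$ thus amounts to guessing $W_{g(j)}$, and a wrong guess
has excess loss $\delta$. At all other positions the conditional excess
loss is nonnegative.

The event $A_{t,j}$ is unchanged if, within any row, we permute indices
of equal sign or reverse all signs. Its probability given $z$, $W$ and
the indices therefore depends only on $z$. So, given $z$ and $A_{t,j}$,
the vector $W$ and the indices retain their original law, and $\cT$
depends on $W$ only through the indices. Consequently no guess of
$W_{g(j)}$ is better than the best guess from the $r$ signs of the
indices in that group. The two possible laws of these signs have
relative entropy
\[
 r\delta\ln\frac{1+\delta}{1-\delta}\le\frac{2r\delta^2}{1-\delta}\le\frac16 .
\]
By Pinsker's inequality every guess is wrong with probability at least
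$\frac13$. The average excess loss is therefore at least
$\frac\delta3\sum_{t,j}\PP(A_{t,j})$.

\paragraph{Counting.}
Let $z$ be typical and $t\in z$. The selected tuple of row $j$ contains
$t$ with probability $1-(1-1/m)^s\ge cs/n$. Independently, with
probability
\[
 B\theta(1-\theta)^{2B-2}(1-1/m)^s\ge c,
\]
that row has exactly one further candidate, of opposite sign and not
containing $t$. Each other row has a candidate containing $t$ with
probability at most $(1+2B\theta)s/m\le C/\sqrt n$. Here we used
(\ref{eqTyp}). The rows are independent given $z$ and the indices, and
$k\le\sqrt n$. Hence $\PP(A_{t,j}|z)\ge cs/n$.

Summing over $t\in z$ and $j$ gives
$\sum_{t,j}\PP(A_{t,j})\ge cks\ge cn$. The average excess loss is at
least $cn\delta\ge cn\sqrt{d/s}\ge cn^{3/4}\sqrt{\ln N}$. \qed

\section{Application to Games of Chance}\label{secGames}

\subsection{Betting on a Noisy Record}
A bookmaker publishes $z$ and offers, for each $t$, a ticket that pays
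$x_t$. Its price is $\xi(x_t=1|z)$. A player buys ($y_t=1$) or sells
($y_t=-1$) each ticket, and then $x$ is revealed. The corresponding
loss is
\begin{equation}\label{eqBook}
 l^t_{x_ty_t}(z):=\tfrac12-\tfrac12\,y_t\big(x_t-\xi(x_t=1|z)\big).
\end{equation}
If the source is drawn according to the weights, then every player who
sees only $z$ has expected profit zero. An insider who knows the source
has expected profit
\[
 P_n:=\sum_{\mu\in M}w_\mu\sum_{t=1}^n
 \E_\mu\big|\mu(x_t=1|z)-\xi(x_t=1|z)\big| .
\]
Hence $\cE_n(|M|,l)\ge P_n/2$ for the loss (\ref{eqBook}).

\begin{theorem}[The insider's profit]\label{thGame}
Let $0<\kappa<1$, $n\ge n_0$ and $2\le N\le e^{\sqrt n}$. There are a
class of at most $N$ sources and weights for which
$P_n\ge n^{3/4}\sqrt{\ln N}/(\ln n)^C$.
Consequently, for every $\kappa\in[0,1]$ and the same range of $n$
and $N$,
\[
 \frac{n^{3/4}\sqrt{\ln N}}{(\ln n)^C}\ \le\ \sup_l\cE_n(N,l)\ \le\
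 C\,n^{3/4}\sqrt{\ln N}.
\]
\end{theorem}

The second statement follows from the first, Theorem \ref{thZ} and
(\ref{eqUp}). The first needs a new construction, because a record can
no longer exclude any candidate. We first build an example with
Gaussian noise, where a rotation spreads the insider's advantage over
all coordinates. We then imitate Gaussian noise with the binary channel.

Throughout, $\lambda:=\lceil\ln n\rceil$, and $\varphi,\Phi$ are the
standard normal density and distribution function. A quantity is
\emph{negligible} if it is $O(n^{-k})$ for every fixed $k$, uniformly
in all parameters except the channel. We use the following consequence
of the triangle inequality: for two laws $P,P'$ of a pair $(U,V)$,
\begin{equation}\label{eqStab}
 \E_P\|P(\cdot|V)-P'(\cdot|V)\|_1\le2\|P-P'\|_1 .
\end{equation}

\subsection{A Recursive Construction in Gaussian Noise}\label{secCell}
A \emph{cell of size $b$} is a joint law of a uniform sign $\sigma$,
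finite-valued side information $\omega$, and a signal $u\in\{\pm1\}^b$.
One observes $O=(\omega,Y)$, where $Y$ is $u$ plus independent standard
Gaussian noise. Put $g(O):=\E[\sigma|O]$. Differentiating Bayes' formula
in $Y$ gives $\nabla g=\Cov(\sigma,u|O)$. Since $\sigma$ takes two values,
\begin{equation}\label{eqReg}
 \E[u|O,\sigma]-\E[u|O]=\frac{\sigma-g}{1-g^2}\,\nabla g .
\end{equation}
Let $c_0:=\Phi(-32)/64$. The cell has \emph{type $(G,p)$} if
\[
 |g|\le\tfrac12,\qquad \E g^2\ge c_0,\qquad
 \PP(\|\nabla g\|_2^2\ge G)\ge p .
\]
For example, let $b=1$ and let $u$ be $\sigma$, reversed with
probability $\frac14$. Then $g=\frac12\tanh Y$, and the cell has type
$(c,\frac12)$. Our goal is $G$ of order nearly $\sqrt b$ with $p$ constant.

\paragraph{Concatenation.}
Take a cell of type $(G,p)$ and an integer $J$ with
\begin{equation}\label{eqJ}
 J\ge J_0,\qquad Jp\ge J^{1/4}/8,
\end{equation}
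where the integer $J_0$ is a sufficiently large absolute constant. Put
\[
 I:=\E\ln(1+\sigma g),\qquad v:=J\,\E g^2\in[c_0J,J/4],\qquad
 B:=\lceil e^{JI+11\sqrt v}\rceil .
\]
Here $I\ge0$ is the mutual information of $\sigma$ and $O$.
Draw independent uniform words $a^0,\dots,a^B\in\{\pm1\}^J$ and a
uniform index $*$. For each $j$, run an independent copy of the cell
conditioned on $\sigma=a^*_j$. Call its observation $O_j$, and put
$g_j:=g(O_j)$. The new signal is the concatenation of the $J$ signals.
The words are added to the side information, but the index $*$ is not.

The posterior probability $\pi_i$ of index $i$ is proportional to
$\cL_i:=\prod_j(1+a^i_jg_j)$. Define
\[
 \ell:=\ln\cL_*,\qquad Z:=\sum_{i\ne*}\cL_i,\qquad
 m:=\sum_i\pi_ia^i,\qquad m':=\frac1Z\sum_{i\ne*}\cL_ia^i .
\]
Let $\cF$ be generated by $*$, the $O_j$, and the words other than $a^*$.
The $O_j$ are i.i.d. Given $\cF$, the signs $a^*_j$ are independent with
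means $g_j$, while $Z$ and $m'$ are fixed. We need four estimates.

\begin{enumerate}
\item[(a)] Each of $\ell$ and $\E[\ell|\cF]$ is within $10\sqrt v$ of
$JI$ with probability at least $0.98$. Indeed,
$\ln^2(1+s)\le2s^2$ for $|s|\le\frac12$, so $\Var\ell\le2v$, and
Chebyshev's inequality applies.

\item[(b)] With probability at least $0.85$, we have $B/4\le Z\le10B$.
The upper bound fails with probability at most $0.1$, since $\E Z=B$.
For the lower bound, keep only the terms with $\cL_i\le e^\tau$, where
$\tau:=JI+10\sqrt v$. Given the $O_j$, their sum has mean
$B\,\PP(\ell\le\tau|O_1,\dots,O_J)$ and variance at most $Be^\tau$.
By (a), the mean is below $B/2$ with probability at most $0.04$.
Otherwise the sum is below $B/4$ with conditional probability at most
$16e^{-\sqrt v}\le0.01$.

\item[(c)] With probability at least $0.9$, the variance
$V:=\Var(\ell|\cF)$ lies in $[v/2,2v]$. Indeed,
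$V=\sum_j(1-g_j^2)\operatorname{artanh}^2g_j$ lies between $\frac34$
and $\frac54$ times $\sum_jg_j^2$. The latter sum has mean $v$ and
variance at most $v/4$.

\item[(d)] Except with probability $2e^{-Jp/64}$, the set
\[
 T:=\{j:\ \|\nabla g_j\|_2^2\ge G,\ |a^*_j-m'_j|\ge1\}
\]
has at least $Jp/16$ elements. By Chernoff's bound, the first condition
holds for at least $Jp/2$ indices, except with probability $e^{-Jp/8}$.
Given $\cF$, each of these indices satisfies the second condition
independently with probability at least $\frac14$. Apply Chernoff's
bound again.
\end{enumerate}

\begin{lemma}[One level]\label{lemStep}
Under (\ref{eqJ}), a cell of size $b$ and type $(G,p)$ yields a cell of
size $Jb$ and type $\big(cJpG,\ 1/(8\sqrt J)\big)$.
\end{lemma}

\paragraph{Proof.}
By (a)--(c), there is an event in $\cF$ of probability at least
$\frac12$ on which $V\in[v/2,2v]$ and
$|\E[\ell|\cF]-\ln Z|\le22\sqrt v\le32\sqrt V$. Given $\cF$, the
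summands of $\ell$ are independent and within $\ln3$ of their means.
By the Berry--Esseen theorem, the standardized distribution function of
$\ell$ differs from $\Phi$ by at most $1/\sqrt V$. Put
$K:=2/\varphi(33)$. For large $J_0$ we have $K\le\sqrt V$ on this event,
and
\[
 \PP(|\ell-\ln Z|\le K\,|\,\cF)\ge\frac{2K\varphi(33)-2}{\sqrt V}
 \ge\frac1{\sqrt J},\qquad
 \PP(\ell\ge\ln Z\,|\,\cF)\ge\tfrac12\Phi(-32).
\]
Since $\pi_*=e^\ell/(e^\ell+Z)$, it follows that
\begin{equation}\label{eqCrit}
 \PP\big(\pi_*(1-\pi_*)\ge\tfrac14e^{-K}\big)\ge\frac1{2\sqrt J},
 \qquad \PP(\pi_*\ge\tfrac12)\ge\tfrac14\Phi(-32).
\end{equation}

Give the words independent uniform labels $\varepsilon_i\in\{\pm1\}$,
and add these to the side information. The new sign is $\varepsilon_*$,
reversed with probability $\frac14$. It is uniform, and its posterior
mean is $\tilde g=\frac12\sum_i\pi_i\varepsilon_i$. Thus
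$|\tilde g|\le\frac12$, and
$\E\tilde g^2=\frac14\E\sum_i\pi_i^2\ge c_0$ by (\ref{eqCrit}).

Differentiation gives $\nabla\tilde g=\sum_i\varepsilon_iU_i$, where
the $j$-th block of $U_i$ is
\[
 \frac{\pi_i\,(a^i_j-m_j)}{2(1-g_j^2)}\,\nabla g_j .
\]
The $U_i$ do not depend on the labels. With everything else fixed, at
least one of the two values of $\varepsilon_*$ gives
$\|\nabla\tilde g\|_2\ge\|U_*\|_2$, by the triangle inequality.
Moreover $a^*-m=(1-\pi_*)(a^*-m')$, so
$\|U_*\|_2^2\ge\frac14\pi_*^2(1-\pi_*)^2|T|\,G$. By (\ref{eqCrit}), (d)
and (\ref{eqJ}), we have $\|\nabla\tilde g\|_2^2\ge cJpG$ with
probability at least
\[
 \frac12\Big(\frac1{2\sqrt J}-2e^{-Jp/64}\Big)\ge\frac1{8\sqrt J}.
\]
This is the asserted type. \qed

\begin{lemma}[Many levels]\label{lemMany}
For every $b\ge J_0$ there is a cell of size at most $b$ and type
$\big(\sqrt b/(\ln b)^C,\ 1/(8\sqrt{J_0})\big)$.
\end{lemma}

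\paragraph{Proof.}
Choose integers $J_1:=J_0$ and
$J_{i+1}:=\min\{\lfloor J_i^{3/2}\rfloor,\lfloor b/(J_1\cdots J_i)\rfloor\}$,
for as long as they are at least $J_0$. This gives $k=O(\ln\ln b)$
integers with product in $(b/J_0,b]$. Starting from the cell of size
one, apply Lemma \ref{lemStep} with $J_k,J_{k-1},\dots,J_1$, in that
order. Condition (\ref{eqJ}) holds at the first step because
$p=\frac12$, and later because $J_i/(8\sqrt{J_{i+1}})\ge J_i^{1/4}/8$.
Each step multiplies $Gp$ by at least $c\sqrt{J_i}$. At the end
$p=1/(8\sqrt{J_0})$ and
$G\ge c^{k+1}\sqrt{b/J_0}\ge\sqrt b/(\ln b)^C$. \qed

\begin{lemma}[Gaussian example]\label{lemGauss}
Let $n$ be large, $\sqrt n\le b\le n$ and $2\le N\le e^{\sqrt b}$.
There is a finitely supported law of $(W,u)$ on
$\{1,\dots,N\}\times[-\lambda,\lambda]^b$ such that, for $Y$ equal to
$u$ plus independent standard Gaussian noise,
\[
 \sum_{i=1}^bA_i\ge\frac{b^{3/4}\sqrt{\ln N}}{\lambda^C},\qquad
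 \text{where } A_i:=\E\big|\E[u_i|Y,W]-\E[u_i|Y]\big| .
\]
\end{lemma}

\paragraph{Proof.}
We first allow side information and take $u\in\{\pm1\}^b$, padding with
constant coordinates if necessary. Write $O$ for the whole observation
and $\Delta:=\E[u|O,W]-\E[u|O]$. We claim that one can achieve
\begin{equation}\label{eqNorm}
 \E\|\Delta\|_2\ge b^{1/4}\sqrt{\ln N}/\lambda^C .
\end{equation}
If $\ln N<22\sqrt{J_0}$, let $W$ encode the sign of the cell in Lemma
\ref{lemMany}. By (\ref{eqReg}), $\E\|\Delta\|_2=\E\|\nabla g\|_2$,
which suffices.

Otherwise put
$J:=\min\{\lfloor(\ln N)^2/22^2\rfloor,\lfloor b/J_0\rfloor\}\ge c(\ln N)^2$.
Concatenate $J$ copies of the cell given by Lemma \ref{lemMany} for the
size bound $b/J$. Condition (\ref{eqJ}) holds. This time give the words
independent uniform public labels in $\{1,\dots,N\}$, and let $W$ be the
label of $a^*$. The part $Z_W$ of $Z$ coming from words with label $W$
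has mean $B/N$. By (a), (b), (d) and Markov's inequality, with
probability at least $\frac12$,
\[
 \frac{\cL_*}Z\le4e^{-\sqrt v},\qquad
 \frac{Z_W}{\cL_*}\le\frac{20e^{21\sqrt v}}N\le20e^{-\sqrt J},\qquad
 |T|\ge cJ .
\]
Then $m$ is within $\frac14$ of $m'$ in every coordinate, and
$m^W:=\E[a^*|O,W]$ is within $\frac14$ of $a^*$. So
$|m^W_j-m_j|\ge\frac12$ for $j\in T$. Given $(O_j,a^*_j)$, the $j$-th
signal is independent of the other observed variables and of $W$.
Hence, by (\ref{eqReg}), block $j$ of $\Delta$ is
$(m^W_j-m_j)\nabla g_j/(1-g_j^2)$. On this event
$\|\Delta\|_2^2\ge J\sqrt{b/J}/\lambda^C$, which proves (\ref{eqNorm}).

Now rotate $u$ by a uniformly random orthogonal matrix, and add the
matrix to the side information. The noise is rotation invariant, so
$\Delta$ is rotated too. Thus $\E\|\Delta\|_1\ge c\sqrt b\,\E\|\Delta\|_2$.
Each coordinate of the rotated signal exceeds $\lambda$ in absolute
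value with probability at most $2e^{-\lambda^2/2}$. Clipping the signal
to $[-\lambda,\lambda]^b$ therefore changes the joint law negligibly.
By (\ref{eqStab}) and $|u_i|\le\sqrt b$, it also changes
$\E\|\Delta\|_1$ negligibly. Finally, fix a value of the side information
for which the conditional mean of $\|\Delta\|_1$ is at least its overall
mean. \qed

\subsection{Imitating Gaussian Noise}
Consider a block of $r:=\lambda^{40}$ uses of the binary channel. Take
uniform input as the reference law, and let $q_0\in(0,1)$ be the mean
of an output bit under it. Put
\[
 \zeta_t:=\frac{z_t-q_0}{\sqrt{q_0(1-q_0)}},\qquad
 \bar z:=\frac1{\sqrt r}\sum_{t=1}^r\zeta_t,\qquad
 h:=\frac1{\sqrt{rq_0(1-q_0)}} .
\]
The statistic $\bar z$ takes values in a translate $\Gamma$ of
$h\mathbb Z$. The central limit theorem alone would give an error that
is an inverse power of $\ln n$. We need a negligible error, and obtain
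it by correcting the input distribution.

\begin{lemma}[Imitation]\label{lemSim}
For every $|\theta|\le2\lambda$ there is a permutation invariant input
law on $\{0,1\}^r$ for which
$\sum_{v\in\Gamma}|\PP(\bar z=v)-h\varphi(v-\theta)|$ is negligible.
\end{lemma}

\paragraph{Proof.}
Let $\beta(v)$ be the binomial probability of $\bar z=v$ under the
reference law, and put $R:=h\varphi/\beta$. Extend $R$ analytically
using the Gamma function. Stirling's formula gives
$\ln R(v)=O((1+|v|^3)/\sqrt r)=O(\lambda^{-5})$ for complex
$|v|\le\lambda^5$. By Cauchy's estimate,
\[
 R(v)=1+\sum_{j\ge0}R_jv^j,\qquad |R_j|\le C\lambda^{-5(j+1)} .
\]
Let $\tilde R$ be this series truncated after $j=\lambda$.

Put $\chi_t:=2x_t-1$ and $\bar x:=r^{-1/2}\sum_t\chi_t$. Under the
reference law, $\E[\chi_t|z]=\gamma\zeta_t$ for a constant $\gamma>0$.
Since $\zeta_t$ takes two values, $e^{s\zeta_t/\sqrt r}=A(s)+B(s)\zeta_t$,
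where $A(s):=\E e^{s\zeta_t/\sqrt r}$ and
$B(s):=\E[\zeta_te^{s\zeta_t/\sqrt r}]$. Therefore
\[
 F_s(x):=\prod_{t=1}^r\big(A(s)+B(s)\chi_t/\gamma\big)
 \quad\text{satisfies}\quad \E[F_s(x)|z]=e^{s\bar z}.
\]
Consider the signed density
$H(x):=e^{-\theta^2/2}\,\tilde R(\partial_s)F_s(x)|_{s=\theta}$
relative to uniform input. It is permutation invariant. At the output
it gives an attainable value $v$ of $\bar z$ the mass
\begin{equation}\label{eqOut}
 \beta(v)\tilde R(v)e^{\theta v-\theta^2/2}
 =h\varphi(v-\theta)\,\tilde R(v)/R(v).
\end{equation}

For complex $|s|\le3\lambda$ we have $A'=O(\lambda/r)$ and
$B'=r^{-1/2}+O(\lambda/r)$, and each factor of $F_s$ is
$1+O(\lambda/\sqrt r)$. So $F_\theta>0$ and
$\partial_s\ln F_s=\bar x/\gamma+O(\lambda)$. Cauchy's estimate on the
circle of radius $1/(|\bar x|+\lambda)$ around $\theta$ gives
$|\partial_s^jF_s|_{s=\theta}\le Cj!\,(|\bar x|+\lambda)^jF_\theta$.
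Consequently
\[
 H=e^{-\theta^2/2}F_\theta\,(1+\eta),\qquad
 |\eta|\le C\lambda^{-5}\sum_{j=0}^\lambda
 \Big(\frac{|\bar x|+\lambda}{\lambda^4}\Big)^j .
\]
Thus $|\eta|\le\frac12$ if $|\bar x|\le\lambda^3$, and
$|\eta|\le e^{O(\lambda\ln\lambda)}$ always. The density
$e^{-\theta^2/2}F_\theta$ defines a product measure of mass
$e^{-\theta^2/2}A(\theta)^r=1+o(1)$. After normalization, both $\bar x$
and $\bar z$ have mean $O(\lambda)$ under it. By Hoeffding's inequality,
the events $|\bar x|>\lambda^3$ and $|\bar z|>\lambda^3$ have mass at
most $e^{-c\lambda^6}$.

It follows that the negative part of $H$ has negligible mass. Since
$|\tilde R(\bar z)|\le e^{O(\lambda\ln\lambda)}$, so does the part of
(\ref{eqOut}) with $|v|>\lambda^3$. For $|v|\le\lambda^3$ we have
$|\tilde R/R-1|\le C\lambda^{-2\lambda}$, which is negligible. Finally,
the numbers $h\varphi(v-\theta)$ have negligible sum over
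$|v|>\lambda^3$, and by Poisson summation their sum over $\Gamma$ is
$1+O(e^{-2\pi^2/h^2})$. The normalized positive part of $H$ is therefore
the required law. \qed

\subsection{Proof of Theorem \ref{thGame}}
Put $b:=\lfloor n/r\rfloor$. If $N>e^{\sqrt b}$, replace $N$ by
$\lfloor e^{\sqrt b}\rfloor$, which costs only a power of $\lambda$.
Take $(W,u)$ from Lemma \ref{lemGauss}. Let $\mathbf q(Y)$ be the vector
of posterior probabilities of $W$ in that Gaussian model. With
$\mathbf e_i$ the $i$-th unit vector, put
\[
 A_i':=\E\|\mathbf q(Y+h\mathbf e_i)-\mathbf q(Y)\|_1 .
\]

\paragraph{From derivatives to differences.}
We claim that, up to a negligible term,
\begin{equation}\label{eqDiff}
 hA_i\le4e^2\lambda^2A_i' .
\end{equation}
Let $\psi_j(s):=\Cov(\mathbf 1\{W=j\},e^{su_i}\,|\,Y)$. Then
\[
 A_i=\E\sum_j|\psi_j'(0)|,\qquad
 \psi_j(s)=\E[e^{su_i}|Y]\,
 \big(\mathbf q_j(Y+s\mathbf e_i)-\mathbf q_j(Y)\big).
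\]
Work on the interval $0\le s\le4\lambda^2h$. There $s\le1/\lambda$, so
$|su_i|\le1$. The Taylor polynomial $Q_j$ of $\psi_j$ of degree $\lambda$
has error at most $2e\,\mathbf q_j(Y)/(\lambda+1)!$. The sum of these
errors over $j$ is negligible.

Markov's polynomial inequality states that
$\|Q'\|_\infty\le2k^2\|Q\|_\infty/a$ for degree at most $k$ on an
interval of length $a$. Here it gives
$h\|Q_j'\|_\infty\le\frac12\|Q_j\|_\infty$. Hence $\|Q_j\|_\infty$ is at
most twice the maximum of $|Q_j|$ on the grid $0,h,\dots,4\lambda^2h$,
and $h|\psi_j'(0)|$ is at most that maximum. Telescoping along the grid
gives, up to a negligible term,
\[
 hA_i\le e\sum_{k=0}^{4\lambda^2-1}
 \E\|\mathbf q(Y+(k+1)h\mathbf e_i)-\mathbf q(Y+kh\mathbf e_i)\|_1 .
\]
Shifting a standard normal variable by at most $1/\lambda$ multiplies
its density by at most $e$ on $[-\lambda,\lambda]$, and leaves negligible
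mass outside. Each summand is thus at most $eA_i'$ plus a negligible
term. This proves (\ref{eqDiff}).

\paragraph{The binary sources.}
Draw public offsets $o_1,\dots,o_b$, independent and uniform on $[0,h)$.
Given $(W,u,o)$, draw $b$ independent input blocks, using Lemma
\ref{lemSim} with $\theta=u_i-o_i$ for block $i$. Set the remaining bits
of $x$ to zero. Let $\bar z_i$ be the statistic of output block $i$, and
put $\hat Y_i:=\bar z_i+o_i$.

Given $u$, the density of $\hat Y_i$ at $v+o_i$, for $v\in\Gamma$, is
$h^{-1}\PP(\bar z_i=v|u,o_i)$. By Lemma \ref{lemSim}, the law of
$(W,\hat Y)$ is at negligible $L^1$ distance from the Gaussian law of
$(W,Y)$. The vector $\hat Y$ determines the offsets and the number of
ones in each output block. By permutation invariance, the posterior
$\mathbf p(z)$ of $W$ given $(z,o)$ is a function of $\hat Y$. So
(\ref{eqStab}) shows that $\E\|\mathbf p(z)-\mathbf q(\hat Y)\|_1$ is
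negligible.

Let $z^t$ be $z$ with bit $t$ flipped. Since $0<\kappa<1$,
\begin{equation}\label{eqFlip}
 \frac{\PP(z^t|x)}{\PP(z|x)}=k_0+k_1x_t\in[1/C,C],
\end{equation}
with coefficients depending only on $z_t$ and the channel. In particular,
the approximation of $\mathbf p$ by $\mathbf q$ also has negligible
expected error at $z^t$. Except with negligible probability, output
block $i$ contains a zero. Flipping it raises $\hat Y_i$ by $h$.
Therefore, up to a negligible term,
\begin{equation}\label{eqSum}
 \sum_{i=1}^bA_i'\le\sum_{t=1}^n\E\|\mathbf p(z^t)-\mathbf p(z)\|_1 .
\end{equation}

\paragraph{The profit.}
By (\ref{eqFlip}) and Bayes' rule,
\[
 \mathbf p_j(z^t)-\mathbf p_j(z)
 =\frac{k_1\Cov(\mathbf 1\{W=j\},x_t\,|\,z,o)}{\E[k_0+k_1x_t\,|\,z,o]} .
\]
Hence
$\E\|\mathbf p(z^t)-\mathbf p(z)\|_1\le C\,\E|\E[x_t|z,o,W]-\E[x_t|z,o]|$.
Combine this with (\ref{eqSum}), (\ref{eqDiff}) and Lemma \ref{lemGauss}.
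Since $1/h$ and $n/b$ are bounded by powers of $\lambda$,
\[
 \sum_{t=1}^n\E\big|\E[x_t|z,o,W]-\E[x_t|z,o]\big|
 \ge n^{3/4}\sqrt{\ln N}/\lambda^C .
\]
Fix offsets for which the same inequality holds conditionally. The laws
of $x$ given $W=j$, with the positive weights among the $\PP(W=j)$, are
the required class. \qed

\subsection{Interpretation}
The following picture is informal. The Cauchy--Schwarz step in Theorem
\ref{thLoss} is tight only if $D_n$ is spread over most positions of a
typical record. A single random code near capacity does not achieve
this. For such a code, one extra bit matters only at the decoding
threshold, which the record hits with probability about $n^{-1/2}$.
In Subsection \ref{secCell}, each level contains enough copies of the
previous level that some of them are at their threshold. The
sensitivities of the levels multiply, while only the last and shortest
level has to hit its threshold by chance. The rotation then spreads
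this sensitivity over the positions.

\section{Outlook}\label{secOut}

\subsection{Arbitrary Denoisers as Experts}
The bounds do not really depend on $x$ being random. Write
$L_\Lambda(x)$ for the loss on a fixed string $x$, averaged over the
noise and the scheme's own randomness.

\begin{theorem}[Individual strings]\label{thExp}
For every loss function $l$ with values in $[0,1]$ and every $N$,
\[
 \sup_{\Lambda_1,\dots,\Lambda_N}\ \inf_\Lambda\ \max_x
 \Big(L_\Lambda(x)-\min_iL_{\Lambda_i}(x)\Big)=\cE_n(N,l).
\]
\end{theorem}

\paragraph{Proof.}
For ``$\ge$'', take the informed schemes of a class as the $\Lambda_i$
and average over $x\sim\mu$. For ``$\le$'', fix the $\Lambda_i$ and let
$i(x)$ be the index of a best one on $x$. There are finitely many strings
and deterministic schemes. By the minimax theorem, the inner value equals
$\inf_\Lambda\E_\rho[L_\Lambda(x)-L_{\Lambda_{i(x)}}(x)]$ for some source
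$\rho$. Conditioning $\rho$ on $i(x)=i$ gives at most $N$ sources
$\mu_i$. Since $\Lambda_{\mu_i}$ is at least as good as $\Lambda_i$ under
$\mu_i$, the value is at most $\cE_n(N,l)$. \qed

\medskip
For $N=2$ this is Ordentlich's problem \cite{Ord20}. On every channel
considered here, an excess error rate of $O(n^{-1/4})$ is achievable.
By Theorem \ref{thZ}, this cannot be improved on any Z-channel. The
scheme comes from the minimax theorem, and no claim about its efficiency
is made.

\subsection{Related Work}\label{secRel}
The closest works are Hutter's bound for prediction \cite{Hut01} and
Ordentlich's result for two denoisers \cite{Ord20}, which combines loss
estimation with randomization. Frey, Manton and Zhu \cite{FMZ26} study
the regret of denoisers induced by a surrogate distribution, with
applications to i.i.d.\ models.

Several ingredients are borrowed. The quantity $D_n$ is an erasure
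divergence in the sense of Verd\'u and Weissman \cite{VW08}. Inequality
(\ref{eqD}) amounts to differentiating relative entropy in the noise
level, as in Verd\'u's work on mismatched estimation \cite{Ver10}. Its
factor $\sqrt n$ arises as in the bound on the total influence of a
monotone Boolean function \cite{OD14}. Each row of the table in Theorem
\ref{thZ} is modeled on Talagrand's random monotone formula \cite{Tal96},
and drawing the record first is a form of the planting method.

Subsection \ref{secCell} uses Forney's concatenation \cite{For66} and
the square-root window of random coding near capacity \cite{Str62}.
Recursive sharpening of thresholds also underlies polar codes with large
kernels \cite{FHMV21}. The public offsets are dithering, and the grid
argument for polynomials is that of Ehlich and Zeller \cite{EZ64}.

\subsection{Open Problems}
The loss in Theorem \ref{thGame} depends on the record. The exact order
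of $\cE_n(N,l_{\rm err})$ for $0<\kappa<1$, in particular on the binary
symmetric channel, is not determined here. We also do not know whether
the logarithms in Theorem \ref{thGame} can be removed, or whether the
theorem extends to channels with more outputs than inputs, such as the
erasure channel.

\section{Summary}\label{secSum}
For arbitrary binary sources observed through a noisy, informative,
memoryless binary channel, the Bayes mixture loses at most
$O(n^{3/4}\sqrt{d_\mu+1})$ more than the informed scheme. For classes
of $2\le N\le e^{\sqrt n}$ sources, the resulting order
$n^{3/4}\sqrt{\ln N}$ is optimal up to constants for the number of errors
on Z-channels. It is optimal up to logarithms for general data-dependent
losses on all these channels. The exponent $1/2$ of universal prediction
thus becomes $3/4$ when decisions may use the whole record.

\end{document}
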